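# Differential Privacy via Aggregation: Random Sums Contain a Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation with Gaussian weights is known to be differentially private on non-degenerate data. We show that the weights need not be Gaussian. Let $S$ be any sum of $n$ independent vectors of norm at most $1$, in any dimension, with covariance $\Sigma$. After noise of scale $O(\eta^{-1}\log^4(n/\delta))$ is added, $S$ is within total variation distance $\delta$ of $N(0,(1-\eta)\Sigma)$ plus an *independent* random vector. Almost all of the sampling variance of an aggregate therefore counts as Gaussian privacy noise.

It follows that random-sign and sparse Johnson–Lindenstrauss sketches match the privacy guarantee of the Gaussian sketch, including its leading constant. When the non-zero weights are uniformly distributed, no additive noise is needed. We also show that $\Theta(n/\log(1/\delta))$ unweighted sums over hidden random bags are label-private with noise of scale $O(\sqrt{\log(n/\delta)})$, while preserving the utility of linear regression. This noise level is optimal for polynomially small $\delta$.

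## 1 Introduction

Differential privacy (DP) [DMNS06] asks that the output distribution of a mechanism barely depend on any one record. Label differential privacy (label-DP) [CH11] asks this only of the record's label. Both are usually obtained by adding noise.

Many systems release sums that are already random. Examples are totals over random bags, rows of a sketch, minibatch gradients and sums of randomized client reports. The fluctuation of such a sum can be far larger than one record, so it is natural to ask how much privacy it provides.

Brahmbhatt et al. [BSH+23] posed this question for *feature and label aggregation* (FLAg), where the feature vectors and labels in each bag are summed. They observed that exact unweighted sums over published bags are not label-DP. They proved that sums with hidden i.i.d. Gaussian weights are label-DP, provided that no linear regressor fits the labels well. Like the earlier analyses of random projections [BBDS12, She19], their proof uses the fact that the output is exactly Gaussian.

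Naturally occurring aggregates are not Gaussian, and a central limit theorem cannot close the gap. Its error is added to $\delta$, and that error is polynomial in $1/n$ even in dimension one. In high dimension it can be close to $1$.

**Informal description of the results.** Privacy does not require a sum to be *close to* a Gaussian. It suffices that the sum *contain* a Gaussian as an independent summand, because adding the remainder is post-processing. We prove that every slightly smoothed sum of bounded independent vectors contains a Gaussian with almost its full covariance, up to negligible error. We assume nothing about the dimension, the condition number or the shape of the summands.

**Contributions.**

- We prove this decomposition (Theorem 1). It reduces the privacy of an additive aggregate to that of a Gaussian mechanism, and shows that linear attacks on a fixed contribution are essentially optimal (Corollary 2).
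- We show that a broad class of non-Gaussian and sparse sketches has the privacy guarantee of the Gaussian sketch (Theorem 3). For records of bounded norm, this answers a question of Blocki et al. [BBDS12].
- We recover the label-DP bounds of [BSH+23] for unweighted bags, with noise of optimal order (Theorem 4).

**Organization.** Section 2 reviews earlier work, Section 3 states the results, and Section 4 outlines the proofs. Section 5 collects tools. Sections 6–8 prove the decomposition and the privacy guarantees. The utility analysis and the lower bounds are in the appendices.

## 2 Related Work

**Privacy of random projections.** Blocki et al. [BBDS12] proved that the Gaussian Johnson–Lindenstrauss transform is private on matrices with large singular values. They asked whether other transforms are private too. Sheffet [She19] and Lev et al. [LSS+25] sharpened the Gaussian analysis, the latter obtaining a tight Rényi curve. For label-DP, [BSH+23] replaced the singular value by the regression loss.

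Upadhyay [Upa14] showed that several standard sparse transforms are not private without noise, and proposed a different fast transform. The recent FastMix mechanism [LSS+26] follows a fast sketch by a dense Gaussian one, which supplies the privacy. It matches the Gaussian guarantee up to a constant factor in favorable regimes.

**Privacy from inherent randomness.** Noiseless privacy [BBG+11, BGKS13] uses randomness in the data. For general sums of independent scalars, Grining and Klonowski [GK17] apply the Berry–Esseen theorem and obtain $\delta$ of order $n^{-1/2}$. Hyland and Tople [HT19] study the randomness of stochastic gradient descent empirically. Zhang et al. [Z+24] study aggregated federated updates, and leave open how to quantify their randomness without distributional assumptions.

**Structure of sums.** Sums of independent random basis vectors are close to a discretized Gaussian plus a sparse remainder, whose size is polynomial in the dimension and the inverse error [DKT15]. Negligible error is available for *discrete Gaussian* weights through lattice smoothing [Reg09].

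Our proof reproduces cumulants by a polynomial of a Gaussian vector. This is the Cornish–Fisher idea, developed in fixed dimension by Davie [Dav17]. We also use iterated Gaussian integration by parts, as in Nourdin and Peccati [NP10], and tensor norms of the kind used for Gaussian chaos [Lat06]. Interpolations that trade summands for Gaussian variance are common in normal approximation; see, for example, [AL26].

## 3 Problem Definition, Aggregation Mechanisms and Results

A dataset is a matrix $A\in\mathbb R^{n\times d}$ with rows $a_i=(x_i,y_i)$ satisfying $\|a_i\|\le1$. The last coordinate is the label. Put
$$\mathsf{val}(A,r)=\sum_i(y_i-r\cdot x_i)^2,\qquad \mathsf{opt}(A)=\min_r\mathsf{val}(A,r).$$
The letters $C,c$ denote positive absolute constants whose values may vary.

Two laws are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged. A mechanism is *$(\varepsilon,\delta)$-label-DP* on a class of datasets if its output laws on any two members differing in one label are $(\varepsilon,\delta)$-indistinguishable.

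We write $Y\approx_\delta Y'$ if the total variation distance between the two laws is at most $\delta$. A summand written $N(0,\Lambda)$ is independent of the other summands.

**Definition (Gaussian component).** Write $Y\sqsupseteq_\delta\Lambda$ if $Y\approx_\delta W+N(0,\Lambda)$ for some random vector $W$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $X_1,\dots,X_n\in\mathbb R^d$ be independent, with $\|X_i-\mathbb EX_i\|\le1$, and let $\Sigma=\sum_i\operatorname{Cov}(X_i)$. For $\eta,\delta\in(0,1/2]$ put*
$$\sigma_0=\sigma_0(n,\eta,\delta)=C_0\,\eta^{-1}\log^4(n/\delta).$$
*Then*
$$\sum_{i=1}^nX_i+N(0,\sigma_0^2I)\ \sqsupseteq_\delta\ (1-\eta)\Sigma .$$

In applications, the $X_i$ are the contributions of everyone except a target. Let $\Phi$ be the standard normal distribution function.

**Corollary 2.** *In the setting of Theorem 1, let $\sigma\ge\sigma_0/\sqrt\eta$, $Y=\sum_iX_i+N(0,\sigma^2I)$ and $\Lambda=\Sigma+\sigma^2I$.*

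1. *There is a randomized map $\mathcal S$ such that $Y+T\approx_\delta\mathcal S\big(T+N(0,(1-\eta)\Lambda)\big)$ for every random vector $T$ independent of $Y$.*
2. *Fix $\Delta\ne0$ and $0<p<1-\delta$, and put $\mu^2=\Delta^{\mathsf T}\Lambda^{-1}\Delta$. Every test of $Y$ against $Y+\Delta$ with false positive rate $p$ has power at most*
$$\Phi\big(\Phi^{-1}(p+\delta)+\mu/\sqrt{1-\eta}\big)+\delta.$$
*Some linear threshold test has false positive rate at most $p+1/\sigma$ and power at least $\Phi(\Phi^{-1}(p)+\mu)-1/\sigma$.*

The first mechanism allows general signed weights. A *weight law with bound $b$* is a symmetric random vector $\pi\in\mathbb R^M$ with $\mathbb E\pi\pi^{\mathsf T}=I$ and $\|\pi\|\le b$. Note that $M\le b^2$. Examples are:

- random signs, with $M=b=1$;
- independent sparse signs of density $p$, with $M=1$ and $b=p^{-1/2}$;
- $\pi=\pm\sqrt M e_j$ with a uniform sign and index. For a sketch with $m$ rows, $M=m$ gives CountSketch, and $M=m/s$ gives the block transform of [KN14] with $s$ non-zeros per column.

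> **Algorithm 1: sketch-FLAg.** Input: $A$, a weight law $\pi$, and a multiple $m$ of $M$.
>
> 1. Form $\Pi\in\mathbb R^{m\times n}$ from $m/M$ blocks of rows. Every column of every block is an independent copy of $\pi$.
> 2. *Noisy version:* output $\Pi A+\sigma G$, where $G$ has i.i.d. $N(0,1)$ entries.
> 3. *Noiseless version* (for finitely supported $\pi$): multiply each entry of $\Pi$ by an independent uniform variable on $[-\sqrt3,\sqrt3]$, and output the product of the resulting matrix with $A$. Set $\sigma=0$.

**Theorem 3.** *Let $\eta,\delta\in(0,1/2]$ and $\sigma_*=Cb\,\eta^{-3/2}\log^4(nm/\delta)$. Let $A'$ be $A$ with one row set to zero, and suppose that $A'^{\mathsf T}A'\succeq\lambda I$ with $\lambda\ge0$. Assume $\sigma\ge\sigma_*$ in the noisy version and $\lambda\ge\sigma_*^2$ in the noiseless version. Put $\kappa=\lambda+\sigma^2$.*

*The outputs of Algorithm 1 on $A$ and $A'$ are within total variation distance $\delta$ of laws $P$ and $Q$, respectively, whose Rényi divergences satisfy*
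$$\max\{D_\alpha(P\|Q),D_\alpha(Q\|P)\}\le(1+\eta)\frac{\alpha m}{4\kappa^2}\qquad\text{for all integers }2\le\alpha\le\frac{c\eta\kappa}{b^2}.$$
*In particular, for $\varepsilon\le1$ the outputs are $(\varepsilon,5\delta)$-indistinguishable if*
$$\kappa\ge\frac{Cb^2\log(1/\delta)}{\eta\varepsilon},\qquad m\le\frac{\varepsilon^2\kappa^2}{(1+\eta)(\varepsilon+\log(1/\delta))}.$$

The second mechanism uses no weights.

> **Algorithm 2: plain-FLAg.** Input: $A$, $m$, $\sigma$, and an expected bag size $k\le n/2$.
>
> 1. Put each record in each bag $S_1,\dots,S_m$ independently with probability $q=k/n$.
> 2. Output $Y_j=\sum_{i\in S_j}a_i+N(0,\sigma^2I)$ for $j\le m$. The bags are not published.

**Theorem 4.** *Let $\varepsilon\le1$ and $\delta\le1/2$. On datasets with $|y_i|\le B$ and $\mathsf{opt}(A)\ge\gamma n$, Algorithm 2 is $(\varepsilon,\delta)$-label-DP if*
$$\sigma\ge C\sqrt{\log(n/\delta)},\qquad m\le\frac{c\,\varepsilon^2\gamma n}{B^2\log(1/\delta)},\qquad k\ge\frac{CB^2\log^2(1/\delta)}{\gamma\varepsilon^2}.$$
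*If $\sigma\ge1$, $\theta\in(0,1)$ and $m\ge Cd/\theta$, then with probability at least $0.9$, least squares on the differences $Y_{2j}-Y_{2j-1}$ returns $\hat r$ with*
$$\mathsf{val}(A,\hat r)\le(1+\theta)\min_r\Big\{\mathsf{val}(A,r)+\frac{2\sigma^2n}{k}(1+\|r\|^2)\Big\}.$$
*Conversely, for large even $n$ with $k=n/2$, $B=1/2$ and $\gamma=1/5$, even $(1,0.1)$-label-DP requires $\sigma^2\ge\log(m/C)/(16\pi^2)$.*

### 3.1 Discussion of Results

**Comparison with Gaussian weights.** The tight Rényi bound for the Gaussian sketch [LSS+25] is
$$\frac{m}{2(\alpha-1)}\Big(\alpha\log\big(1-\tfrac1\kappa\big)-\log\big(1-\tfrac\alpha\kappa\big)\Big)=(1+O(\alpha/\kappa))\frac{\alpha m}{4\kappa^2}\qquad(\alpha\le\kappa/2).$$
Theorem 3 has the same leading term. Its threshold $\sigma_*$ does not depend on $d$ or $\varepsilon$.

The conditions on $m$ and $k$ in Theorem 4 have the form of those in the two main theorems of [BSH+23], without their singular value assumption for small bags. For $k=n/2$ and the largest permitted $m$, calibrating noise to sensitivity gives $\sigma\asymp\sqrt{\gamma n}$. Theorem 4 needs only $\sigma\asymp\sqrt{\log(n/\delta)}$.

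**Other aggregates.** Corollary 2 applies to a Poisson minibatch of clipped gradients $g_i$, with $\Sigma=q(1-q)\sum_ig_ig_i^{\mathsf T}$.

It also applies to label sums over *published*, arbitrarily overlapping bags, when the adversary regards the other labels as independent given the features. There $X_i=y_i\chi_i$, where $\chi_i$ is the suitably scaled incidence vector of record $i$, and $\Sigma=\sum_i\operatorname{Var}(y_i)\chi_i\chi_i^{\mathsf T}$.

**Limitations.** The constant $C_0$ from our proof is large. The exponent $4$ in Theorem 1 cannot be lowered below $1/2$ (Appendix B), and we do not determine its best value. Contributions must be independent across records. As in earlier work, the lower bounds on $\lambda$ and $\gamma$ are assumptions on the data. The noisy version of Theorem 3 with $\lambda=0$ needs no such assumption.

## 4 Overview of the Techniques

**Theorem 1.** Delete the summands gradually while adding Gaussian noise with the deleted covariance. This preserves the first two moments but changes the higher cumulants. To compensate, we set aside a small part $G$ of the Gaussian already available and deform it into $G+h(G)$, where $h$ is a polynomial of degree $O(\log(n/\delta))$.

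The cumulant tensors can be large in Hilbert–Schmidt norm. However, they are small in operator norm under every way of viewing them as matrices, and this property survives every contraction that our calculation produces. An ordinary differential equation in this norm then gives $h$, with no loss in the dimension. The Gaussian extracted in one phase pays for a phase twice as large, so $O(\log n)$ phases suffice.

**Theorem 3.** After Theorem 1, it remains to compare a Gaussian with a small symmetric random shift of itself. To remove the additive noise, we expand each uniform weight in binary. The Gaussian extracted from the less significant digits smooths the next digit.

**Theorem 4.** Here only one direction matters, and a direct argument needs less noise. The Euler–Maclaurin formula converts a derivative along $a_i$ into a correlation with the membership bit of record $i$. Given the noise, the resulting terms are independent and centered. One noise vector can therefore serve all the records.

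## 5 Preliminaries

The relation $Y\sqsupseteq_\delta\Lambda$ is preserved by decreasing $\Lambda$, by adding an independent vector to $Y$, and by taking finite mixtures. Errors add when approximations are chained or when independent vectors are concatenated.

**Gaussian calculus** (see [Jan97]). Let $G\sim N(0,I)$. For a polynomial $p(g)$, let ${:}p{:}$ be obtained by replacing each monomial $\prod_i g_i^{k_i}$ by the Hermite product $\prod_i\mathrm{He}_{k_i}(g_i)$. This operation commutes with differentiation and satisfies
$${:}g_ip{:}=g_i\,{:}p{:}-\partial_i{:}p{:},\qquad {:}p{:}\ {:}p'{:}={:}p\star p'{:},\qquad p\star p'=\sum_{r\ge0}\frac{\langle\nabla^rp,\nabla^rp'\rangle}{r!}.\tag{1}$$
For a tensor $T$ of order $j$ we abbreviate $T[g,\dots,g]$ to $T[g^j]$. Then $\mathbb E\,({:}T[G^j]{:})^2\le j!\,\|T\|_{\rm HS}^2$.

Let $\mathcal F$ be the class of smooth $F:\mathbb R^d\to\mathbb R$ such that $\|\nabla^kF(y)\|_{\rm HS}\le\sqrt{k!}$ for all $y$ and all $k\ge0$. It is closed under translation, and its members equal their Taylor series everywhere. If $|f|\le1$, then $F(y)=\mathbb Ef(y+G)$ lies in $\mathcal F$, because $\sum_k\|\nabla^kF(y)\|_{\rm HS}^2/k!=\mathbb Ef(y+G)^2$.

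**Three known inequalities.**

- *Matrix Chernoff* [Tro12]. Let $H_i$ be independent $d\times d$ matrices with $0\preceq H_i\preceq RI$ and $\sum_i\mathbb EH_i\succeq\lambda I$. Then $\sum_iH_i\succeq(1-\eta)\lambda I$ except with probability $d\,e^{-\eta^2\lambda/(2R)}$.
- *Bonami's inequality* [Bon70]. A polynomial $Z$ of degree two in independent random signs satisfies $\|Z\|_p\le(p-1)\|Z\|_2$ for $p\ge2$.
- *Rényi conversion* [Mir17]. If both Rényi divergences of order $\alpha$ between two laws are at most $\rho$, the laws are $(\rho+\log(1/\delta)/(\alpha-1),\delta)$-indistinguishable.

**A tensor norm.** A *flattening* of a tensor $T$ of order at least two is the matrix obtained by dividing its indices into two non-empty groups, called input and output. Define
$$\|T\|_*=\max\Big\{\ \|T\|_{\rm HS}/n,\ \ \max_{\text{flattenings}}\|T\|_{\rm op}\Big\}.$$
Permuting indices preserves this norm, so symmetrization does not increase it.

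**Lemma 5.** *(i) Contract $T$ with $T'$ along at least one pair of indices, leaving each tensor at least one free index. The result has $\|\cdot\|_*$-norm at most $\|T\|_*\|T'\|_*$.*

*(ii) Let $X_1,\dots,X_n$ be centered, with $\|X_i\|\le\beta$ and $\Sigma=\sum_i\operatorname{Cov}(X_i)$. Let $k\ge2$, and let $V_{i1},\dots,V_{ik}$ be arbitrarily coupled copies of $X_i$. Then $T=\sum_i\mathbb E\,V_{i1}\otimes\dots\otimes V_{ik}$ satisfies $\|T\|_{\rm HS}\le n\beta^k$, and its flattenings have norm at most $\beta^{k-2}\|\Sigma\|_{\rm op}$.*

*Proof.* (i) The contraction is a product of two flattenings, so its Hilbert–Schmidt norm is at most $\|T\|_{\rm HS}\|T'\|_*$.

Now fix a flattening of the contraction. Both tensors have a free index, and both groups are non-empty. Hence one tensor, say $T$, has an input index and the other has an output index. The flattening is then a composition of two maps, each tensored with an identity. First $T$ maps its inputs to its outputs and the contracted indices. Then $T'$ maps its inputs and the contracted indices to its outputs. Both maps are flattenings, which gives the bound.

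(ii) The first bound is the triangle inequality. For a tensor $H$ of order $j\ge1$ with $\|H\|_{\rm HS}=1$,
$$\sum_i\mathbb E\,H[V_{i1},\dots,V_{ij}]^2\le\beta^{2j-2}\sum_i\mathbb E\|H[V_{i1},\cdot\,]\|_{\rm HS}^2\le\beta^{2j-2}\|\Sigma\|_{\rm op}.$$
Apply this to the two sides of a flattening and use the Cauchy–Schwarz inequality. ∎

## 6 Extracting the Gaussian Component

Throughout this section, $K\ge3$ is an integer, $u=6\sqrt K$ and $v=Ku$.

Let $\mathcal V$ be the space of polynomials in $z,t\in\mathbb R^d$ of the form
$$V(z,t)=\sum_{l\ge1,\ j+l\ge2}V_{jl}[z^j,t^l],\qquad\text{with norm}\quad\|V\|=\sum_{j,l}u^jv^l\|V_{jl}\|_* .$$
Each $V_{jl}$ is symmetric in its $z$-indices and in its $t$-indices. Let $\mathcal V_K$ consist of the members of total degree at most $K$. Let $\mathcal P\subset\mathcal V_K$ consist of those that do not depend on $z$, namely the polynomials $P(t)=\sum_{k=2}^KP_k[t^k]$. We write $P(\nabla)$ for the corresponding differential operator.

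### 6.1 Realizing a small change of cumulants

**Lemma 6.** *Let $(B_\tau)_{\tau\in[0,1]}$ be a continuous path in $\mathcal P$ with $\|B_\tau\|\le K/2$. There is a $C^1$ path of polynomial maps $h_\tau$, with $h_0=0$, such that $W_\tau=G+h_\tau(G)$ satisfies*
$$\Big|\frac d{d\tau}\mathbb EF(W_\tau)+\mathbb E\,B_\tau(\nabla)F(W_\tau)\Big|\le3nK2^{-K}\qquad\text{for all }F\in\mathcal F.$$

*Proof.* For any polynomial $V(z,t)$, put $\widehat V(g,t)={:}V(g-t,t){:}$, where the Hermite substitution acts on $g$ only.

For $P\in\mathcal P$ define
$$P^\uparrow(z,t)=\sum_kP_k[t,(z+t)^{k-1}].$$
Then $P^\uparrow(0,t)=P(t)$. Since $(u+v)^j\le e\,v^j$ for $j\le K$, we also have $\|P^\uparrow\|\le e\|P\|$. The polynomial $\widehat{P^\uparrow}$ is linear in $t$, so it defines a map $h_P$ by $t\cdot h_P(g)=\widehat{P^\uparrow}(g,t)$.

Fix $P\in\mathcal P$ and $F\in\mathcal F$. Put $W=G+h_P(G)$ and
$$\mathcal I(V)=\mathbb E\big[(\widehat V(G,\nabla)F)(W)\big],$$
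where $\nabla$ acts only on $F$. For $V\in\mathcal P$ this equals $\mathbb E\,V(\nabla)F(W)$.

*Step 1: terms of high degree are negligible.* Expanding $V_{jl}[(g-t)^j,t^l]$ gives $2^j$ terms. By Cauchy–Schwarz and the definition of $\mathcal F$, a term with $i$ copies of $g$ contributes at most $\sqrt{i!\,(j+l-i)!}\,\|V_{jl}\|_{\rm HS}$ to $|\mathcal I(V)|$. If $j+l\le2K$, the total contribution is at most
$$2^j(2K)^{(j+l)/2}\,n\|V_{jl}\|_*\le n\,2^{-(j+l)}u^jv^l\|V_{jl}\|_* .$$
Thus every $V\in\mathcal V_{2K}$ satisfies $|\mathcal I(V)|\le n\|V\|$, and
$$|\mathcal I(V)|\le n2^{-K}\|V\|\quad\text{if all terms of $V\in\mathcal V_{2K}$ have degree greater than }K.\tag{2}$$

*Step 2: integration by parts.* By (1), $\widehat{z_iV}=g_i\widehat V-\partial_{g_i}\widehat V-t_i\widehat V$ for any polynomial $V$. Integrate the factor $G_i$ by parts in $\mathcal I(z_iV)$. The derivative falling on $\widehat V$ cancels the second term. The derivative falling on $W$ multiplies $\widehat V$ by $t_i+\partial_{g_i}\widehat{P^\uparrow}$, and the summand $t_i$ cancels the third term. The product rule in (1) now gives
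$$\mathcal I(z_iV)=\mathcal I(\partial_{z_i}P^\uparrow\star V),$$
with $\star$ acting on $z$. The integration is justified because $F$ has bounded derivatives of every order and all other factors are polynomials.

Let $V^\circ$ be obtained from $V$ by dividing the part of $z$-degree $j\ge1$ by $j$ and dropping the part of $z$-degree zero. Euler's identity reads $V=V(0,\cdot)+\sum_iz_i\partial_{z_i}V^\circ$. Therefore
$$\mathcal I(V)=\mathcal I(V(0,\cdot))+\mathcal I(\Gamma_PV),\qquad \Gamma_PV=\sum_{r\ge1}\frac{\langle\nabla_z^rP^\uparrow,\nabla_z^rV^\circ\rangle}{(r-1)!}.\tag{3}$$

*Step 3: $\Gamma_P$ is small.* Let $V\in\mathcal V_K$, so that $\Gamma_PV\in\mathcal V_{2K}$. Consider the term of (3) arising from $P_k$, $V_{jl}$ and an integer $1\le r\le\min(k-1,j)$. Its tensor is an $r$-fold contraction of $P_k$ with $V_{jl}$. Both tensors keep a free $t$-index, so Lemma 5(i) applies.

Writing $(j)_r$ for the falling factorial, the numerical coefficient of this term is
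$$\frac{(k-1)_r\,(j)_r}{j\,(r-1)!}\le\frac{K^{2r-1}}{(r-1)!}.$$
Its free indices have total weight
$$v(u+v)^{k-1-r}u^{j-r}v^l\le e\,(Ku^2)^{-r}\,v^k\,u^jv^l.$$
Summing over all terms,
$$\|\Gamma_PV\|\le e\sum_{r\ge1}\frac{K^{r-1}u^{-2r}}{(r-1)!}\,\|P\|\|V\|=\frac{e^{1+1/36}}{36K}\|P\|\|V\|\le\frac{\|P\|\|V\|}{12K}.$$

*Step 4: iteration.* Suppose that $\|P\|<3K/2$, so that $\|\Gamma_P\|\le1/8$. Let $\bar\Gamma_P:\mathcal V_K\to\mathcal V_K$ be $\Gamma_P$ followed by deletion of all terms of degree greater than $K$. Define a linear map on $\mathcal P$ by
$$\mathcal M_PQ=\sum_{i\ge0}(\bar\Gamma_P^{\,i}\,Q^\uparrow)(0,\cdot).$$
Apply (3) repeatedly, and bound the deleted terms by (2). Since $\mathcal I(\bar\Gamma_P^{\,i}Q^\uparrow)\to0$, we obtain
$$|\mathcal I(Q^\uparrow)-\mathcal I(\mathcal M_PQ)|\le n2^{-K}\sum_{i\ge1}8^{-i}\|Q^\uparrow\|\le3n2^{-K}\|Q\|.\tag{4}$$
The term $i=0$ of $\mathcal M_PQ$ is $Q$. Hence $\|\mathcal M_P-\mathrm{Id}\|\le e/7<1/2$, and $\|\mathcal M_P^{-1}\|\le2$.

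*Step 5: choosing the path.* Solve
$$\dot P(\tau)=-\mathcal M_{P(\tau)}^{-1}B_\tau,\qquad P(0)=0,$$
in the finite-dimensional space $\mathcal P$. On the ball $\|P\|<3K/2$, the right side is smooth in $P$, continuous in $\tau$, and of norm at most $K$. So the solution exists on $[0,1]$ and satisfies $\|P(\tau)\|\le K$. It does not depend on $F$.

Take $h_\tau=h_{P(\tau)}$. Since $h_P$ is linear in $P$, we have $\frac d{d\tau}\mathbb EF(W_\tau)=\mathcal I(\dot P^\uparrow)$. Now apply (4) with $Q=\dot P$. ∎

### 6.2 Deleting the summands

For a random vector $X$, let $X^{(s)}$ equal $X$ with probability $1-s$ and $0$ otherwise, the choice being independent of $X$.

**Lemma 7.** *Let $X$ be centered, with $\|X\|\le\beta$ and $\beta\sqrt{2K}\le1/2$. There is a continuous path $(\Theta_s)_{s\in[0,1]}$ in $\mathcal P$ such that*
$$\Big|\frac d{ds}\mathbb EF(X^{(s)})-\mathbb E\,\Theta_s(\nabla)F(X^{(s)})\Big|\le4K2^{-K}\qquad\text{for all }F\in\mathcal F.$$
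*The quadratic part of $\Theta_s$ is $-\frac12\mathbb E(t\cdot X)^2$. Its tensor of order $k$ is a linear combination of symmetrized tensors $\mathbb E\,V_1\otimes\dots\otimes V_k$, where each $V_j$ has the law of $X$. The coefficients do not depend on $X$, and their absolute values sum to at most $3$.*

*Proof.* Put $D(t)=\sum_{k\ge2}\mathbb E(t\cdot X)^k/k!$ and $M_s=1+(1-s)D$. Let $\Theta_s$ be the truncation to degree $K$ of the formal series
$$-D/M_s=\sum_{j\ge1}(-1)^j(1-s)^{j-1}D^j.$$
A tensor product of moments of $X$ has the stated form, with some of the $V_j$ equal and the others independent. The absolute values of the coefficients sum to at most $\sum_{j\ge1}(e-2)^j<3$.

By Taylor expansion, the difference in the lemma equals $(-D-\Theta_sM_s)(\nabla)F(0)$. This series has no terms of degree at most $K$. For $k>K$, its tensor of order $k$ has Hilbert–Schmidt norm at most $3\beta^k\sum_{j=0}^K1/(k-j)!$. For $j\le K$,
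$$\sqrt{k!}\le2^{k/2}\sqrt{j!\,(k-j)!}\le(2K)^{k/2}(k-j)!.$$
The difference is therefore at most $3(K+1)\sum_{k>K}(\beta\sqrt{2K})^k\le4K2^{-K}$. ∎

Write $S_s=\sum_iX_i^{(s)}$, with independent deletions.

**Lemma 8.** *Let $X_1,\dots,X_n$ be independent and centered, with $\|X_i\|\le\beta$. Let $0\le s<s'\le1$ and $L\ge1$ satisfy $(s'-s)\Sigma\preceq LI$ and $L\beta\le K^{-7/2}/3000$. Then, for some independent random vector $W$,*
$$S_s+N(0,2I)\ \approx_{7nK2^{-K}}\ S_{s'}+N(0,(s'-s)\Sigma)+W.$$

*Proof.* Put $\omega=s'-s$, and let $\Theta_{i,\cdot}$ be the path that Lemma 7 gives for $X_i$. Define
$$B_\tau(t)=\omega\sum_i\Theta_{i,\,s+\tau\omega}(t)+\frac\omega2\,t^{\mathsf T}\Sigma t.$$
The quadratic terms cancel. By Lemma 5(ii), and since $\beta v\le1/2$,
$$\|B_\tau\|\le\sum_{k\ge3}3L\beta^{k-2}v^k\le6L\beta v^3=1296\,L\beta K^{9/2}\le K/2.$$
Take $W_\tau$ from Lemma 6, and form the independent sum
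$$Y_\tau=S_{s+\tau\omega}+N(0,\tau\omega\Sigma)+W_\tau.$$

Differentiate $\mathbb EF(Y_\tau)$ one summand at a time, conditioning on the others. This only replaces $F\in\mathcal F$ by a translate. By Lemma 7 and the heat equation, the first two parts contribute $\mathbb E\,B_\tau(\nabla)F(Y_\tau)$, up to an error of $4nK2^{-K}$. By Lemma 6, the last part contributes the negative of this quantity, up to $3nK2^{-K}$. Hence
$$|\mathbb EF(Y_1)-\mathbb EF(Y_0)|\le7nK2^{-K}.$$
Apply this to $F(y)=\Pr[y+N(0,I)\in E]$ for each Borel set $E$, and take $W=W_1+N(0,I)$. ∎

### 6.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* We may center the $X_i$. Let $J=\lceil\log_2n\rceil+1$, $s_0=0$, and $s_j=2^{j-J}$ for $1\le j\le J$. Choose $K=\lceil C\log(n/\delta)\rceil$ so that $K\ge\max(J,3)$ and $7JnK2^{-K}\le\delta$. Put $\rho=6000K^{7/2}/\eta$. For large $C_0$ we have $\sigma_0^2\ge2J\rho^2$. Define
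$$R_j=\frac\eta2s_{j-1}\Sigma+\rho^2I,\qquad\Lambda_j=\sigma_0^2I+s_j\Sigma-2\sum_{l=1}^jR_l .$$
Phase $j$ will spend Gaussian covariance $2R_j$ and leave $\Lambda_j$.

We have $(s_j-s_{j-1})\Sigma\preceq(2/\eta)R_j$. For $j\ge2$ this holds because $s_j-s_{j-1}=s_{j-1}$. For $j=1$ it holds because $s_1\le1/n$ and $\Sigma\preceq nI$. So Lemma 8 applies to the vectors $R_j^{-1/2}X_i$, with $L=2/\eta$ and $\beta=1/\rho$. In the original coordinates it gives
$$S_{s_{j-1}}+N(0,2R_j)\approx_{\delta/J}S_{s_j}+N(0,(s_j-s_{j-1})\Sigma)+W_j .$$

Since $\sum_{l\le j}s_{l-1}\le2s_{j-1}$ and $\eta\le1/2$, we have $\Lambda_{j-1}\succeq2R_j$. Adding $N(0,\Lambda_{j-1}-2R_j)$ to both sides,
$$S_{s_{j-1}}+N(0,\Lambda_{j-1})\approx_{\delta/J}S_{s_j}+N(0,\Lambda_j)+W_j .$$
Chain these $J$ relations, with the $W_j$ independent. At the start, $S_{s_0}=\sum_iX_i$ and $\Lambda_0=\sigma_0^2I$. At the end, $S_{s_J}=0$ and $\Lambda_J\succeq(1-\eta)\Sigma$. ∎

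*Proof of Corollary 2.* Since $\sigma^2-\sigma_0^2\ge(1-\eta)\sigma^2$, Theorem 1 gives $Y\approx_\delta W+N(0,(1-\eta)\Lambda)$. Let $\mathcal S$ add an independent copy of $W$. This proves part 1. The upper bound in part 2 then follows from the Neyman–Pearson lemma for Gaussian shifts.

For the linear test, put $\xi=\Lambda^{-1}\Delta$. The statistic $\xi\cdot Y$ has variance $\mu^2$, and adding $\Delta$ shifts it by $\mu^2$. Its centered non-Gaussian summands are bounded by $\|\xi\|\le\mu/\sigma$. Split its Gaussian summand into many small pieces and apply the Berry–Esseen theorem, whose constant is less than $1$. The distribution function of $\xi\cdot Y$ is then within $1/\sigma$ of the Gaussian one with the same mean and variance, which gives the claim. ∎

## 7 Privacy Analysis of sketch-FLAg

We first show that uniform weights supply their own smoothing.

**Lemma 9.** *Let $\eta,\delta\in(0,1/2]$, $J=\lceil\log_2(2n/\delta)\rceil$ and $\sigma_1=\sigma_0(n,\eta,\delta/(2J))$. Suppose that $\|a_i\|\le1$ and $\Sigma=\sum_ia_ia_i^{\mathsf T}\succeq10\sigma_1^2I$. If the $U_i$ are independent and uniform on $[-\sqrt3,\sqrt3]$, then*
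$$\sum_iU_ia_i\ \sqsupseteq_\delta\ \Lambda:=(1-\eta)\Sigma-\sigma_1^2I.$$

*Proof.* Write $U_i/\sqrt3=\sum_{l=1}^J2^{-l}\epsilon_{il}+2^{-J}U_i'$, with independent random signs $\epsilon_{il}$ and independent $U_i'$ uniform on $[-1,1]$. Adding $N(0,4^{-J})$ to $U_i/\sqrt3$ changes its law by at most $2^{-J}$ in total variation. At a total cost of $\delta/2$, we may therefore add $N(0,4^{-J}\Sigma)$ to $\sum_iU_ia_i/\sqrt3$.

Apply Theorem 1 to $2^{-l}\sum_i\epsilon_{il}a_i$ for $l=J,J-1,\dots,1$ in turn. Step $l$ needs Gaussian covariance $4^{-l}\sigma_1^2I$. It costs $\delta/(2J)$ and increases the available covariance by $4^{-l}\Lambda$. The initial covariance suffices for step $J$. Since $\Lambda\succeq4\sigma_1^2I$, the increase in step $l$ suffices for step $l-1$.

The final covariance is $4^{-J}\Sigma+(1-4^{-J})\Lambda/3\succeq\Lambda/3$. Multiplying the sum by $\sqrt3$ finishes the proof. ∎

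*Proof of Theorem 3.* Let $Y'$ be the output on $A'$, viewed as a vector in $\mathbb R^{md}$. We claim that
$$Y'\ \sqsupseteq_\delta\ (1-\eta/10)\,\kappa I.\tag{5}$$
Put $\eta'=\eta/30$.

In the noisy version, each block is a sum of independent matrices $\pi_ia_i^{\mathsf T}$, plus noise. These matrices have Frobenius norm at most $b$ and total covariance $I_M\otimes A'^{\mathsf T}A'\succeq\lambda I$. Apply Theorem 1 to each block, rescaled by $b$, with parameters $\eta'$ and $\delta/m$. This uses at most $\eta'\sigma^2$ of the noise variance, and (5) follows.

In the noiseless version we have $d\le n$, because $\lambda>0$. By the matrix Chernoff bound, with probability at least $1-\delta/2$ every row $j$ satisfies
$$\sum_i\Pi_{ji}^2a_ia_i^{\mathsf T}\succeq(1-\eta')\lambda I,$$
where the sum runs over the rows of $A'$. Condition on such a $\Pi$. The output rows are now independent. Apply Lemma 9 to each of them, with vectors $\Pi_{ji}a_i/b$ and parameters $\eta'$ and $\delta/(2m)$. The assumption $\lambda\ge\sigma_*^2$ gives $b^2\sigma_1^2\le\eta'\lambda$. So the lemma applies, and each row has a Gaussian component with covariance $(1-3\eta')\lambda I$. Averaging over $\Pi$ proves (5).

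Let $a$ be the removed row. The output on $A$ adds to each block of $Y'$ an independent matrix $\pi a^{\mathsf T}$. In the noiseless version, $\pi$ here includes the uniform multipliers, and it is a weight law with bound $\sqrt3b$.

Define $P$ and $Q$ by replacing $Y'$ with its approximation from (5). By data processing, we may discard the remainder $W$. The blocks are then independent, and only the coordinates along $a$ matter. So in each block it suffices to compare $N(0,I_M)+\sqrt\ell\,\pi$ with $N(0,I_M)$, where $\ell\le1/((1-\eta/10)\kappa)$. The likelihood ratio is
$$R(g)=\mathbb E_\pi\exp\big(\sqrt\ell\,\pi\cdot g-\ell\|\pi\|^2/2\big).$$

For independent copies $\pi_1,\dots,\pi_\alpha$ we have
$$\mathbb ER(G)^\alpha=\mathbb Ee^{\ell Z},\qquad Z=\sum_{i<j}\pi_i\cdot\pi_j,\qquad\mathbb EZ=0,\qquad\mathbb EZ^2=\binom\alpha2M.$$
By symmetry, we may multiply the $\pi_i$ by independent random signs. Bonami's inequality, applied given the $\pi_i$, yields $\mathbb E|Z|^p\le p^p(3\alpha b^2)^{p-2}\,\mathbb EZ^2$ for $p\ge3$. Since $\alpha\ell b^2\le2c\eta$ is small, expanding the exponential gives
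$$\mathbb ER^\alpha\le1+\big(1+O(\alpha\ell b^2)\big)\binom\alpha2\frac{\ell^2M}2.\tag{6}$$

For the other direction, Jensen's inequality gives $R\ge e^{-\ell M/2}\ge e^{-\ell b^2/2}$. Taylor's theorem at $R=1$, together with $\mathbb ER=1$, gives
$$\mathbb ER^{1-\alpha}\le1+\binom\alpha2e^{(\alpha+1)\ell b^2/2}\,(\mathbb ER^2-1).$$
By the case $\alpha=2$ of (6), this obeys the bound in (6) as well.

Both divergences for one block are thus at most $(1+O(\alpha\ell b^2))\,\alpha\ell^2M/4$. Summing over the $m/M$ blocks, with $c$ small, gives the stated Rényi bound.

Finally, take $\alpha=1+\lceil2\log(1/\delta)/\varepsilon\rceil$. Under the last two conditions of the theorem, this $\alpha$ is admissible and the divergences are at most $\varepsilon/2$. Hence $P$ and $Q$ are $(\varepsilon,\delta)$-indistinguishable. Returning to the true outputs adds $(1+e^\varepsilon)\delta\le4\delta$. ∎

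## 8 Privacy Analysis of plain-FLAg

We prove the privacy statement of Theorem 4. As in the Blachman–Stam argument for Fisher information [Bla65], we express a derivative of the law of a sum through its summands.

Since $\gamma\le B^2$, we have $m\le n$. Take $K=\lceil C\log(n/\delta)\rceil$, and choose the constant in the theorem so that $\sigma\ge6\sqrt K$. Suppose that the label of record $n$ changes. Let $e_d$ be the unit vector of the label coordinate, and put
$$p=q(1-q),\qquad\Lambda=p\sum_{i<n}a_ia_i^{\mathsf T}+\sigma^2I,\qquad\xi=\Lambda^{-1}e_d,\qquad\nu^2=\xi^{\mathsf T}\Lambda\xi.$$
Because $\sigma\ge1$, we have $\Lambda\succeq pA^{\mathsf T}A$. Hence
$$\nu^{-2}=\min_{h\cdot e_d=1}h^{\mathsf T}\Lambda h\ge p\,\mathsf{opt}(A)\ge\gamma k/2,\qquad\|\xi\|\le\nu/\sigma.\tag{7}$$

**One bag.** Applied to $\varphi'$, the Euler–Maclaurin formula states that for smooth $\varphi$,
$$\Big|(1-q)\varphi'(0)+q\varphi'(1)-\sum_{r=0}^Kc_r\big(\varphi^{(r)}(1)-\varphi^{(r)}(0)\big)\Big|\le\sup_{[0,1]}|\varphi^{(K+1)}|.\tag{8}$$
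Here $\sum_rc_rx^r=x/(e^x-1)+qx$, so $|c_r|\le1$.

Let $S=\sum_{i<n}w_ia_i$, where the $w_i$ are independent Bernoulli$(q)$ variables. For $0\le f\le1$ put $F(y)=\mathbb Ef(y+\sigma G)$. Ignoring zero rows, define
$$H_{ir}=\Big(\frac{\|a_i\|}{\sigma}\Big)^r\mathrm{He}_r\Big(\frac{a_i\cdot G}{\|a_i\|}\Big),\qquad\psi_i=\sum_{r=0}^Kc_rH_{ir}.$$
Gaussian integration by parts gives $\partial_{a_i}^rF(y)=\mathbb E[H_{ir}f(y+\sigma G)]$. This is at most $\sqrt{r!}\,\sigma^{-r}$ in absolute value.

Apply (8) to $\varphi(x)=\mathbb EF(S-w_ia_i+xa_i)$ and multiply by $p$. The result is
$$\big|\,p\,\mathbb E\,\partial_{a_i}F(S)-\mathbb E[(w_i-q)\psi_i\,f(S+\sigma G)]\,\big|\le2^{-K}.$$
Since $e_d=p\sum_{i<n}(\xi\cdot a_i)a_i+\sigma^2\xi$, we conclude that
$$\big|\mathbb E\,\partial_{e_d}F(S)-\mathbb E[\Psi f(S+\sigma G)]\big|\le n\nu2^{-K},\qquad\Psi=\sum_{i<n}(\xi\cdot a_i)(w_i-q)\psi_i+\sigma\,\xi\cdot G.\tag{9}$$

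**All bags.** Condition on the set of bags that contain record $n$, and let $N$ be their number. The case $N=0$ is trivial, so assume $N\ge1$. Let $P_y$ be the conditional output law when that record has label $y$.

Apply (9) to each of these bags, conditioning on the other bags. For every event $E$,
$$\Big|\frac d{dy}P_y(E)-\mathbb E[\Psi_N\mathbf 1_E]\Big|\le Nn\nu2^{-K},\tag{10}$$
where $\Psi_N$ is a sum of $N$ independent copies of $\Psi$. The terms of $\Psi$ are orthogonal, and $\mathbb E\psi_i^2\le\sum_{r\le K}r!\,\sigma^{-2r}\le2$. Hence $\mathbb E\Psi_N^2\le2N\nu^2$.

Except with probability $2mne^{-2K}$, we have $|a_i\cdot G|\le2\sqrt K\|a_i\|$ for all $i$ and all bags. The identity $\mathrm{He}_r(x)=\mathbb E(x+\mathrm i\,N(0,1))^r$ gives $|\mathrm{He}_r(x)|\le(|x|+\sqrt r)^r$. So on this event,
$$|\psi_i|\le\sum_r(3\sqrt K/\sigma)^r\le2.$$

Condition on such noise vectors. The terms $(\xi\cdot a_i)(w_i-q)\psi_i$ are then independent and centered. They are bounded by $2\nu/\sigma$, and their total variance over the $N$ bags is at most $4N\nu^2$. Unconditionally, the rest of $\Psi_N$ is Gaussian with variance at most $N\nu^2$. Since $\sigma^2\ge\log(1/\delta)$, Bernstein's inequality gives
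$$\Pr[|\Psi_N|>T]\le\delta^2/200\qquad\text{for }T=C\nu\sqrt{N\log(1/\delta)}.$$
By Cauchy–Schwarz, $\mathbb E[|\Psi_N|\mathbf 1_{\{|\Psi_N|>T\}}]\le T\delta/10$. The right side of (10) is also at most $T\delta/10$. Therefore
$$\Big|\frac d{dy}P_y(E)\Big|\le T\big(P_y(E)+\delta/5\big).$$
If $2BT\le\varepsilon\le1$, integrating between the two labels $y$ and $y'$ gives $P_{y'}(E)\le e^\varepsilon P_y(E)+\delta/2$.

By the Chernoff bound, $N\le C(qm+\log(1/\delta))$ except with probability $\delta/2$. In that case (7) gives
$$B^2T^2\le C\Big(\frac{B^2m\log(1/\delta)}{\gamma n}+\frac{B^2\log^2(1/\delta)}{\gamma k}\Big)\le\frac{\varepsilon^2}4 .$$
Averaging over the set of bags that contain record $n$ completes the proof. ∎

## 9 Conclusions

After smoothing at nearly the scale of one record, the privacy of a sum of bounded independent contributions is governed by its covariance. Guarantees for Gaussian weights therefore extend to signed, sparse and unweighted aggregation, with negligible $\delta$ and no dependence on the dimension.

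Two questions remain. One is whether noise of scale $O(\sqrt{\log(n/\delta)})$ suffices in Theorem 1 for fixed $\eta$, as it does in Theorem 4. The other is whether the constants can be made small enough for numerical privacy accounting.

## Appendix A: Utility Analysis of plain-FLAg

We use the following consequence of [Oli16, Theorem 1.1]. Suppose that $x\in\mathbb R^d$ satisfies $\mathbb Exx^{\mathsf T}=I$ and $\mathbb E(h\cdot x)^4\le4\|h\|^4$ for all $h$. Then the empirical second moment matrix of at least $Cd$ independent copies is at least $I/2$ with probability at least $0.95$.

Let $p=q(1-q)$ and $m'=\lfloor m/2\rfloor$. The vectors $Z_j=(Y_{2j}-Y_{2j-1})/\sqrt{2p}$, for $j\le m'$, are i.i.d. and centered, with covariance $H=A^{\mathsf T}A+(\sigma^2/p)I$. By independence of the summands,
$$\mathbb E(h\cdot Z_j)^4\le3(h^{\mathsf T}Hh)^2+\frac1{2p}\sum_i(h\cdot a_i)^4\le4(h^{\mathsf T}Hh)^2.$$
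The last step uses $\sum_i(h\cdot a_i)^4\le\|h\|^2\|Ah\|^2$ and $\sigma\ge1$.

The expected squared loss of a regressor $r$ on $Z_j$ is
$$\mathcal R(r)=\mathsf{val}(A,r)+\frac{\sigma^2}p(1+\|r\|^2).$$
Let $r_*$ minimize it. Let $\zeta_j$ be the residual of $r_*$ on $Z_j$, and let $\tilde x_j$ be the feature part of $Z_j$, transformed to have identity covariance. Then $\mathbb E\zeta_j\tilde x_j=0$. The fourth moment bound and Cauchy–Schwarz give $\mathbb E\|\zeta_j\tilde x_j\|^2\le4d\,\mathcal R(r_*)$.

With probability at least $0.95$, the empirical second moment matrix of the $\tilde x_j$ is at least $I/2$. The normal equations then give
$$\mathcal R(\hat r)-\mathcal R(r_*)\le4\Big\|\frac1{m'}\sum_j\zeta_j\tilde x_j\Big\|^2.$$
By Markov's inequality, with probability at least $0.95$ the right side is at most $320\,d\,\mathcal R(r_*)/m'\le\theta\,\mathcal R(r_*)$. Since $\mathsf{val}(A,\hat r)\le\mathcal R(\hat r)$ and $1/p\le2n/k$, the utility statement of Theorem 4 follows. ∎

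## Appendix B: Limited Privacy with Less Noise

**The converse in Theorem 4.** Let every feature equal $1/2$. Let half of the labels equal $1/2$ and the rest equal $-1/2$. Form a neighboring dataset by changing one label from $1/2$ to $1/4$. For large $n$, both datasets have $\mathsf{opt}\ge n/5$.

Let $y^{\rm AGG}_j$ be the label coordinate of $Y_j$. On the first dataset, $\cos(4\pi y_j^{\rm AGG})$ has mean $e^{-8\pi^2\sigma^2}$. On the second it has mean $0$, because its sign is reversed whenever the changed record is in the bag.

If $m\,e^{-16\pi^2\sigma^2}\ge C$, then by Chebyshev's inequality the average over the $m$ bags identifies the dataset with probability at least $0.99$. This contradicts $(1,0.1)$-label-DP. The same test works for random-sign weights, so the noisy version of Theorem 3 also needs additive noise.

**Noise is needed in Theorem 1.** Take $d=1$, random signs $X_i$, $\eta=1/2$ and $\delta=1/n$. At frequency $\pi$, the characteristic function of $\sum_iX_i+N(0,\sigma^2)$ has modulus $e^{-\pi^2\sigma^2/2}$. That of any $W+N(0,n/2)$ has modulus at most $e^{-\pi^2n/4}$. If the two laws are within total variation distance $\delta$, these values differ by at most $2\delta$. For large $n$, this forces $\sigma\ge c\sqrt{\log n}$. ∎
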